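# OPTIMAL CONVEX GRID SCHEMES FOR TOTAL VARIATION PROBLEMS WITH VALUES IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We discretize isotropic total variation denoising and the total variation flow for maps from a flat $d$-dimensional torus or cube into a Hadamard manifold or, more generally, a separable Hadamard space. On a uniform grid of width $h$ we construct a geodesically convex scheme whose $L^2$ error is at most a constant times the $L^2$ modulus of continuity of the data at scale $h$. The constant depends only on $d$. For denoising with a fixed parameter the error is $O(h^{1/2})$ for all bounded data, and this order is optimal. The scheme is nonlocal, but variants with finite stencils come arbitrarily close to its order. We also prove that the total variation of first order geodesic finite elements in a Hadamard manifold, on any planar triangulation or any non-obtuse mesh in higher dimension, is convex only if the manifold is flat.

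*Key words and phrases.* Hadamard spaces, total variation, geodesic convexity, geodesic finite elements, error estimates.

*AMS Subject Classifications:* 49M25, 65N15, 65K10, 58E20.

## 1. Introduction

Total variation denoising is a standard application of nonsmooth optimization on Riemannian manifolds. Given an image $f:\Omega\to M$ on a $d$-dimensional domain, the model of Rudin, Osher and Fatemi [19] asks for the minimizer of

$$\operatorname{dist}_2(u,f)^2+\lambda\int_\Omega|\nabla u|. \tag{1.1}$$

Algorithms are applied to a finite dimensional substitute for (1.1), and in general they find only stationary points. To say something about (1.1), the substitute should have no spurious stationary points, and its minimizer should be close to the true one.

Grohs and Hosseini [14] apply their ε-subgradient method to (1.1) with $d=1$, discretized by geodesic finite elements. They show that the discrete functional is convex when $M$ is a Hadamard manifold [14, Theorem 4.1]. This raises two questions. Does convexity persist for images, where $d\ge2$? And how accurately can a convex discretization approximate (1.1), whose solutions have jumps? The second question is difficult already for $M=\mathbb R$.

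**Contributions.** Our main result answers the second question for uniform grids on tori and cubes, and for every separable Hadamard space $M$. In Definition 3.1 we average the *distances* between neighboring pixel values with nonnegative filters. Convexity is then automatic. For suitable band-limited filters, the exact solution $u$ with data $f$ and the discrete solution $p$ with data $g$ satisfy

$$\operatorname{dist}_2(u,p)\le \operatorname{dist}_2(f,g)+C_d\,\omega(f,h), \tag{1.2}$$

where $\omega$ is the $L^2$ modulus of continuity (Theorem 3.9). The constant does not depend on $\lambda$ or on the curvature or dimension of $M$, and nothing is assumed about the solution. The same estimate holds for the gradient flow, uniformly in time. It also holds for other convex energies, including the Dirichlet energy, whose flow is the harmonic map heat flow.

The estimate comes from an exact statement: there is a distance between maps and grid functions which does not increase when the continuous and the discrete solution operators are applied simultaneously (Theorem 3.8).

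For denoising with fixed $\lambda$ we obtain the order $h^{1/2}$ for all bounded data (Theorem 4.1), and we show that this order is optimal (Theorem 4.2). The band-limited filters are nonlocal. Spline filters of order $m$ have finite stencils and give the order $h^{m/(2m+2)}$. We leave open whether a fixed finite stencil can attain $h^{1/2}$ when $d\ge 2$.

The first question has a negative answer. On every planar triangulation, and on every non-obtuse mesh with $d\ge3$, the total variation of first order geodesic finite elements is convex only if the Hadamard manifold is flat (Theorem 4.3).

**Previous Work.** Discrete total variation functionals for manifold-valued images were introduced in [17, 23]. For algorithms see also [7, 10, 14], and for the flow of curves see [12]. Error estimates for geodesic finite elements [20] are proved in [13], and discrete harmonic maps are treated in [11]. Both concern smooth solutions in smooth targets. We know of no earlier discretization error estimate for (1.1) with a curved target.

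For $M=\mathbb R$, the estimates for standard finite differences and finite elements in [3, 22] have orders up to $1/4$. The order $1/2$ is obtained in [5] for the anisotropic total variation. It is obtained in [8] for the isotropic one if there is a Lipschitz dual solution, which need not exist [6]. Estimates of lower order for the flow are given in [4, 5]. To our knowledge, (1.2) and the unconditional order $1/2$ for the isotropic problem are new even for $M=\mathbb R$.

Our proofs use several known ideas. Smoothing to pass between grid and continuum is the method of [22], and interpolation that does not increase the total variation is the theme of [5]. Fourier interpolation and filters are used to define scalar discrete total variations in [1, 9]. The contraction properties of barycenters come from [15, 21]. Our coupled distance is an $L^2$ analogue of the doubling of variables in Kuznetsov's analysis of conservation laws [16].

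## 2. Preliminaries

Throughout, $M$ is a separable Hadamard space, that is, a separable complete CAT(0) space. Examples are Hadamard manifolds, such as the positive definite matrices, and complete separable metric trees. We use the following facts from [21].

The function $\operatorname{dist}$ is convex on $M\times M$, and the projection onto a closed convex set is 1-Lipschitz. Any four points satisfy

$$\operatorname{dist}(a_1,a_3)^2+\operatorname{dist}(a_2,a_4)^2\le\sum_{j=1}^4\operatorname{dist}(a_j,a_{j+1})^2,\qquad a_5=a_1. \tag{2.1}$$

A probability measure $\sigma$ with finite second moment has a barycenter $\operatorname{bar}\sigma$, and for all $z\in M$,

$$\operatorname{dist}(z,\operatorname{bar}\sigma)^2+\int\operatorname{dist}(\operatorname{bar}\sigma,\cdot)^2\,d\sigma\le\int\operatorname{dist}(z,\cdot)^2\,d\sigma. \tag{2.2}$$

If $\mathcal W$ denotes the $L^1$ Wasserstein distance, then

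$$\operatorname{dist}(\operatorname{bar}\sigma,\operatorname{bar}\sigma')\le\mathcal W(\sigma,\sigma'). \tag{2.3}$$

We shall move a point $a$ towards a measure $\nu$ along the curve
$$[a,\nu]_t:=\operatorname{bar}\big((1-t)\delta_a+t\nu\big),\qquad 0\le t\le 1.$$

**Lemma 2.1.** *For $a,a',z\in M$ and probability measures $\nu,\nu'$ with finite second moments,*

$$\operatorname{dist}([a,\nu]_t,[a',\nu']_t)\le(1-t)\operatorname{dist}(a,a')+t\,\mathcal W(\nu,\nu'), \tag{2.4}$$

$$\operatorname{dist}(z,[a,\nu]_t)^2\le(1-t)\operatorname{dist}(z,a)^2+t\!\int\!\operatorname{dist}(z,\cdot)^2d\nu-t(1-t)\!\int\!\operatorname{dist}(a,\cdot)^2d\nu. \tag{2.5}$$

*Proof.* The first inequality follows from (2.3). For the second, let $b=[a,\nu]_t$. For every $c\in M$,
$$(1-t)\operatorname{dist}(b,a)^2+t\operatorname{dist}(b,c)^2\ge t(1-t)\operatorname{dist}(a,c)^2.$$
Integrate with respect to $d\nu(c)$ and insert the result in (2.2). □

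Let $\Omega=\mathbb R^d/\mathbb Z^d$. The space $L^2=L^2(\Omega;M)$, with $\operatorname{dist}_2(u,v)^2=\int_\Omega\operatorname{dist}(u,v)^2$, is a Hadamard space whose geodesics are formed pointwise. Points $o\in M$ are identified with constant maps. Lipschitz maps are dense, as one sees by mollifying bounded maps with barycenters. We put
$$\omega(f,\delta):=\sup_{|y|\le\delta}\operatorname{dist}_2(f(\cdot+y),f).$$
The triangle inequality gives $\omega(f,s\delta)\le(1+s)\,\omega(f,\delta)$ for $s\geq0$.

**Definition 2.2 (Energy).** *Let $\varphi:[0,\infty)^d\to[0,\infty)$ be convex and nondecreasing in each variable, with $\varphi(0)=0$. For Lipschitz $u:\Omega\to M$ set*
$$|\partial_iu|(y):=\limsup_{s\to0}\frac{\operatorname{dist}(u(y+se_i),u(y))}{|s|},\qquad J_0(u):=\int_\Omega\varphi(|\partial_1u|,\dots,|\partial_du|).$$
*For $u\in L^2$, the energy $J(u)$ is the infimum of $\liminf J_0(u_n)$ over all sequences of Lipschitz maps $u_n\to u$ in $L^2$. If $\varphi$ is the Euclidean norm, we call $J$ the total variation and write $J=TV$.*

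Thus $TV$ is the relaxation of $\int|\nabla u|$ with the Frobenius norm, and $\varphi(a)=|a|^2$ gives the Dirichlet energy. Every $J$ is lower semicontinuous, and it is convex because $\operatorname{dist}$ is convex. Moving in one coordinate at a time and passing to the limit, we get

$$\int_\Omega\operatorname{dist}(u(x+y),u(x))\,dx\le|y|\,TV(u). \tag{2.6}$$

**Definition 2.3 (Denoising, Flow).** *For $f\in L^2$ and $\lambda,t>0$, let*
$$T_\lambda f:=\operatorname*{argmin}_{u\in L^2}\ \{\operatorname{dist}_2(u,f)^2+\lambda J(u)\},\qquad S_tf:=\lim_{n\to\infty}(T_{2t/n})^nf.$$

For a proper convex lower semicontinuous function on a Hadamard space, this minimizer exists, is unique, and is a 1-Lipschitz function of $f$. The limit exists on the closure of the domain, here all of $L^2$, and is the gradient flow; see [18] and [2, Chapters 2 and 5].

Since $T_\lambda$ is 1-Lipschitz and commutes with translations,

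$$\omega(T_\lambda f,\delta)\le\omega(f,\delta). \tag{2.7}$$

By strong convexity, the value of the functional at any $v$ exceeds its minimum by at least $\operatorname{dist}_2(v,T_\lambda f)^2$. For a constant $v=o$ this gives

$$\operatorname{dist}_2(T_\lambda f,o)^2+\lambda J(T_\lambda f)\le\operatorname{dist}_2(f,o)^2. \tag{2.8}$$

## 3. The Discrete Energy

Let $h=1/N$ and $\Gamma=(\mathbb Z/N\mathbb Z)^d$. The pixels are the cubes $h(k+[-\frac12,\frac12)^d)$, $k\in\Gamma$. Let $V_h\cong M^\Gamma$ be the closed convex subset of $L^2$ consisting of the maps that are constant on each pixel. We regard $p\in V_h$ as a periodic family $(p_k)_{k\in\mathbb Z^d}$. Sums without a stated range run over all integers or integer vectors.

Let $\chi$ be the indicator function of $[-\frac12,\frac12)$, and write $k^i=k+e_i/2$. For functions $b,b'$ on $\mathbb R$ put
$$(b\otimes_ib')(z):=b(z_i)\prod_{j\ne i}b'(z_j).$$

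**Definition 3.1 (Spectral Scheme, Spline Scheme).** *The spectral scheme and the spline scheme of order $m\geq1$ use, respectively, the filters*
$$\beta(s)=\frac38\Big(\frac{\sin(\pi s/4)}{\pi s/4}\Big)^4\qquad\text{and}\qquad\beta=\chi*\dots*\chi\quad(m\text{ factors}).$$
*Let $\kappa=\chi*\beta$ and $K_i=\beta\otimes_i\kappa$. For $p\in V_h$ set*
$$A_{i,l}(p):=\sum_kK_i(l-k^i)\,\frac{\operatorname{dist}(p_k,p_{k+e_i})}{h},\qquad J_h(p):=h^d\sum_{l\in\Gamma}\varphi\big(A_{1,l}(p),\dots,A_{d,l}(p)\big).$$

The filter $K_i$ has one factor $\chi$ fewer in direction $i$ than in the other directions. The difference quotient supplies this factor, so all partial derivatives are in effect averaged with the same kernel.

For spline schemes we always assume that $\varphi$ is positively homogeneous of some degree $q\ge1$. The letter $C$ denotes constants that depend only on $d$ for the spectral scheme, and only on $d,m,q$ for spline schemes.

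### 3.1. Basic Properties.

The analysis uses an auxiliary density $\rho$ of width $R$, which does not enter the scheme. For the spectral scheme let $R=1$ and $\rho=\beta$. For a spline scheme let $R\ge1$ be arbitrary and
$$\rho=\chi*\frac1{\pi R}\operatorname{sech}(\cdot/R).$$
In both cases $\beta$ and $\rho$ are probability densities, are even almost everywhere, decay at least like $|s|^{-4}$, and have second moments at most $CR^2$.

**Lemma 3.2.** *The integer translates of each of $\beta,\kappa,\rho$ sum to one. Let $b\in\{\beta,\kappa\}$, and let $H$ be $\rho$ or the convolution of $\rho$ with a probability density. Then, for all $s,t\in\mathbb R$ and either sign,*

$$\Big|\sum_kb(\pm(s-k))H(t-k)-(b*H)(t-s)\Big|\le\eta\,(b*H)(t-s). \tag{3.1}$$

*Here $\eta=0$ for the spectral scheme, and $\eta=c_mR^{-m}$ for the spline scheme, with $c_m$ depending only on $m$.*

*Proof.* It suffices to prove (3.1) for $b=\beta$ and $H=\rho$. The other cases follow by averaging in $s$ and $t$. Also, the integer translates of the convolution of $\chi$ with any probability density sum to one.

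For the spectral scheme, $\hat\beta$ is supported in $[-\pi,\pi]$. The Fourier transform of $r\mapsto\beta(s-r)\beta(t-r)$ is therefore continuous and supported in $[-2\pi,2\pi]$. Both transforms vanish on $2\pi\mathbb Z\setminus\{0\}$, and Poisson summation gives the claims.

For the spline scheme, every polynomial $P$ of degree less than $m$ satisfies
$$\sum_k\beta(\pm(s-k))P(s-k)=\int\beta P.$$
This is clear for $m=1$. For $m\ge2$ it follows by Poisson summation, since $\hat\beta$ has zeros of order $m$ on $2\pi\mathbb Z\setminus\{0\}$. Taking $P=1$ shows that the translates of $\beta$ sum to one. Taking for $P$ the Taylor polynomial of $r\mapsto\rho(t-s+r)$ bounds the left side of (3.1) by a constant times
$$\sup_{|r|\le m/2}|\rho^{(m)}(t-s+r)|.$$
Each derivative of $\operatorname{sech}$ is $\operatorname{sech}$ times a polynomial in $\tanh$. Hence $|\rho'|\le\rho$, and $|\rho^{(m)}|$ is at most a constant times $R^{-m}\rho$. The first bound shows that $\rho$ varies by at most a factor $e^m$ on intervals of length $m$. Together with the second, this gives (3.1). □

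**Proposition 3.3.** *The function $J_h$ is convex and locally Lipschitz. For every $g\in L^2$,*
$$F_h(p):=\operatorname{dist}_2(p,g)^2+\lambda J_h(p)$$
*has a unique minimizer $T_{\lambda,h}\,g$ in $V_h$. If $M$ is a Hadamard manifold, this minimizer is the only Clarke stationary point of $F_h$.*

*Proof.* Each $A_{i,l}$ is a nonnegative combination of distances, so it is convex and Lipschitz. The function $\varphi$ is convex and nondecreasing. It is locally Lipschitz because $\varphi(|a_1|,\dots,|a_d|)$ is convex on $\mathbb R^d$. This proves the first claim, and the second follows by strong convexity.

On a Hadamard manifold, the inequality $F_h(p')\ge F_h(p)+\langle\xi,\exp_p^{-1}p'\rangle$ holds for $\xi=\operatorname{grad}F_h(p)$ wherever the gradient exists. By taking limits and convex combinations it extends to all $p$ and all $\xi\in\partial F_h(p)$. Thus $0\in\partial F_h(p)$ implies that $p$ is the minimizer. □

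Consequently, a descent method whose accumulation points are stationary, which is the guarantee stated in [14, Theorem 3.18], converges to $T_{\lambda,h}\,g$. The discrete flow $S_{t,h}$ on $V_h$ is defined as in Definition 2.3. Inequality (2.8) holds for $T_{\lambda,h}$ and $J_h$ with the same proof.

**Remark 3.4.** By Lemma 3.2,

$$h^d\sum_{l\in\Gamma}A_{i,l}(p)=h^{d-1}\sum_{k\in\Gamma}\operatorname{dist}(p_k,p_{k+e_i}). \tag{3.2}$$

For $d=1$, every one of our discrete total variations is therefore the sum of distances used in [14]. For $m=1$ we have $A_{i,l}=\operatorname{dist}(p_l,p_{l+e_i})/h$, which gives the usual isotropic scheme [7, 17]. For any filter, an evaluation of $J_h$ needs $dN^d$ distances and $d$ scalar periodic convolutions. With the fast Fourier transform, the convolutions cost $O(N^d\log N)$ operations.

### 3.2. Comparison of the Two Energies.

In this subsection we assume $\eta\le\frac12$. Put $\theta=1$ for the spectral scheme and $\theta=(1-\eta)^{-dq}$ for spline schemes. In both cases
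$$\varphi((1-\eta)^{-d}a)=\theta\varphi(a),\qquad 0\le\theta-1\le C\eta.$$
Let $w=\kappa*\rho$ and $W(z)=\prod_jw(z_j)$.

**Definition 3.5 (Coupled Distance).** *Let $\mathbf k$ be uniform in $\Gamma$, let $U$ be uniform in $[-\frac12,\frac12)^d$, and let $Z$ have density $W$, all independent. Set $X=h(\mathbf k+U)$ and $Y=h(\mathbf k+Z)$. For $v,v'\in L^2$ define*
$$\mathcal D(v,v')^2:=\mathbb E\operatorname{dist}(v(Y),v'(X))^2.$$

The point $X$ is uniformly distributed in $\Omega$. So is $Y$, because $\sum_kW(\cdot-k)=1$. Note that $\mathcal D(v,v)$ need not vanish.

**Lemma 3.6.** *There is a function $W^\sharp\ge0$ with $\int W^\sharp(z)(1+|z|/R)^2dz\le C$ such that, for $j=1,2$ and $v\in L^2$,*

$$\mathbb E\operatorname{dist}(v(Y),v(X))^j\le\int W^\sharp(z)\int_\Omega\operatorname{dist}(v(x+hz),v(x))^j\,dx\,dz. \tag{3.3}$$

*Moreover, for all $v,v'\in L^2$,*

$$|\mathcal D(v,v')-\operatorname{dist}_2(v,v')|\le\mathcal D(v,v)\le C\,\omega(v,Rh). \tag{3.4}$$

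*Proof.* The point $X$ determines $U$. Given $X$, the vector $Z-U$ has density $W(\cdot+U)$. Since $w=\chi*\beta*\rho$, this density is at most
$$W^\sharp(z):=\prod_i\int_{z_i-1}^{z_i+1}\beta*\rho.$$
This gives (3.3), and the moment bound follows from those for $\beta$ and $\rho$. The first inequality in (3.4) is the triangle inequality. The second follows from (3.3) and $\omega(v,h|z|)\le(1+|z|/R)\,\omega(v,Rh)$. □

For $u\in L^2$ and $p\in V_h$, consider the measures
$$\nu_y:=\sum_kW(y/h-k)\,\delta_{p_k},\qquad\mu_k:=\text{the law of }u(h(k+Z)).$$
They are the conditional laws of $p(X)$ given $Y=y$ and of $u(Y)$ given $\mathbf k=k$. We deform $u$ and $p$ towards each other by

$$u^t(y):=[u(y),\nu_y]_t,\qquad p^t_k:=[p_k,\mu_k]_t. \tag{3.5}$$

For the spectral scheme, the next result says that $J$ and $J_h$ behave along these curves like a single convex function.

**Proposition 3.7.** *If $J(u)<\infty$ and $0\le t\le1$, then*
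$$J(u^t)\le(1-t)J(u)+t\theta J_h(p),\qquad J_h(p^t)\le(1-t)J_h(p)+t\theta J(u).$$

*Proof.* Choose Lipschitz maps $u_n\to u$ with $J_0(u_n)\to J(u)$. The corresponding measures $\mu_k$ converge in $\mathcal W$, so by (2.4) the deformations (3.5) converge in $L^2$. Now $J$ is lower semicontinuous and $J_h$ is continuous. It therefore suffices to prove both inequalities for Lipschitz $u$, with $J_0$ in place of $J$.

*First inequality.* Let $W_i^-=(\beta*\rho)\otimes_iw$. We have $w'(s)=(\beta*\rho)(s+\frac12)-(\beta*\rho)(s-\frac12)$. For a 1-Lipschitz function $\psi:M\to\mathbb R$, summation by parts gives
$$\frac{\partial}{\partial y_i}\int\psi\,d\nu_y=\sum_kW_i^-(y/h-k^i)\,\frac{\psi(p_{k+e_i})-\psi(p_k)}h.$$
Let $G(z)=\prod_j\rho(z_j)$. Applying (3.1) with $H=\rho$ in each coordinate, we find
$$W_i^-(z-k^i)\le(1-\eta)^{-d}\sum_lG(z-l)\,K_i(l-k^i).$$
The derivative above is thus bounded in absolute value by the continuous function
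$$B_i(y):=(1-\eta)^{-d}\sum_lG(y/h-l)\,A_{i,l}(p).$$
By Kantorovich–Rubinstein duality, $\mathcal W(\nu_y,\nu_{y+se_i})\le\int_0^sB_i(y+re_i)\,dr$ for $s>0$. Hence (2.4) shows that $u^t$ is Lipschitz and $|\partial_iu^t|\le(1-t)|\partial_iu|+tB_i$. The weights $G(y/h-l)$ sum to one, so monotonicity and convexity of $\varphi$ give
$$\varphi\big((|\partial_iu^t|)_i\big)\le(1-t)\,\varphi\big((|\partial_iu|)_i\big)+t\theta\sum_lG(y/h-l)\,\varphi\big((A_{i,l}(p))_i\big).$$
Since $\int G=1$, the integral of the last sum over $\Omega$ is $J_h(p)$.

*Second inequality.* Let $W_i^+=(\chi*w)\otimes_iw$. Couple $\mu_k$ and $\mu_{k+e_i}$ by using the same $Z$. Then
$$\frac{\mathcal W(\mu_k,\mu_{k+e_i})}h\le\int W(z)\int_0^1|\partial_iu|\big(h(k+z+re_i)\big)\,dr\,dz=\int W_i^+(z-k^i)\,|\partial_iu|(hz)\,dz.$$
Apply (3.1) with $(b,H)=(\beta,\chi*w)$ in coordinate $i$, and with $(b,H)=(\kappa,w)$ in the other coordinates. In both cases $b*H=\kappa*w$. Since $1+\eta\le(1-\eta)^{-1}$, we obtain
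$$\sum_kK_i(l-k^i)\,W_i^+(z-k^i)\le(1-\eta)^{-d}L(z-l),\qquad L(z):=\prod_j(\kappa*w)(z_j).$$
Together with (2.4), this yields
$$A_{i,l}(p^t)\le(1-t)A_{i,l}(p)+t(1-\eta)^{-d}\int L(z-l)\,|\partial_iu|(hz)\,dz.$$
The probability density $L$ does not depend on $i$. We can therefore apply Jensen's inequality to the whole vector:
$$J_h(p^t)\le(1-t)J_h(p)+t\theta\,h^d\sum_{l\in\Gamma}\int L(z-l)\,\varphi\big((|\partial_iu|(hz))_i\big)\,dz.$$
Since $\sum_lL(\cdot-l)=1$, the last term is $t\theta J_0(u)$. □

### 3.3. Approximation of the Solutions.

We now use the deformations (3.5) as competitors in the two minimization problems.

**Theorem 3.8.** *Assume $\eta\le\frac12$. Let $f,g\in L^2$, $u=T_\lambda f$ and $p=T_{\lambda,h}\,g$. Then*
$$\mathcal D(u,p)^2\le\mathcal D(f,g)^2+(\theta-1)\lambda\big(J(u)+J_h(p)\big).$$
*In particular, the spectral scheme satisfies $\mathcal D(T_\lambda f,T_{\lambda,h}\,g)\le\mathcal D(f,g)$.*

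*Proof.* Apply (2.5) with $z=f(y)$, $a=u(y)$ and $\nu=\nu_y$, and integrate:
$$\operatorname{dist}_2(u^t,f)^2\le(1-t)\operatorname{dist}_2(u,f)^2+t\,\mathcal D(f,p)^2-t(1-t)\,\mathcal D(u,p)^2.$$
Compare the minimizer $u$ with $u^t$, use Proposition 3.7, divide by $t$ and let $t\downarrow0$. This gives
$$\mathcal D(u,p)^2+\operatorname{dist}_2(u,f)^2+\lambda J(u)\le\mathcal D(f,p)^2+\lambda\theta J_h(p).$$
Next apply (2.5) with $z=g(X)$, $a=p_{\mathbf k}$ and $\nu=\mu_{\mathbf k}$, and take expectations. Since $Z$ is independent of $(\mathbf k,U)$, the same argument with $p^t$ gives
$$\mathcal D(u,p)^2+\operatorname{dist}_2(p,g)^2+\lambda J_h(p)\le\mathcal D(u,g)^2+\lambda\theta J(u).$$
Adding the two inequalities, we get

$$\begin{aligned}2\mathcal D(u,p)^2\le{}&\mathcal D(f,p)^2+\mathcal D(u,g)^2-\operatorname{dist}_2(u,f)^2-\operatorname{dist}_2(p,g)^2\\&+(\theta-1)\lambda\big(J(u)+J_h(p)\big).\end{aligned} \tag{3.6}$$

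Apply (2.1) to the points $u(Y),p(X),g(X),f(Y)$ and take expectations. It follows that the first line on the right of (3.6) is at most $\mathcal D(u,p)^2+\mathcal D(f,g)^2$. □

This leads to the main result.

**Theorem 3.9.** *Let $M$ be a separable Hadamard space, let $\varphi$ be as in Definition 2.2, and let $f,g\in L^2(\Omega;M)$. Consider either*

- *$u=(T_\lambda)^nf$ and $p=(T_{\lambda,h})^ng$, with any $\lambda>0$ and $n\ge1$, or*
- *$u=S_tf$ and $p=S_{t,h}\,g$, with any $t>0$ and with $g\in V_h$.*

*(a) For the spectral scheme, with $C$ depending only on $d$,*
$$\operatorname{dist}_2(u,p)\le\operatorname{dist}_2(f,g)+C\,\omega(f,h).$$

*(b) For the spline scheme of order $m$ and $\varphi$ homogeneous of degree $q$, for all $R\ge1$ and $o\in M$,*
$$\operatorname{dist}_2(u,p)\le\operatorname{dist}_2(f,g)+C\,\omega(f,Rh)+CR^{-m/2}\big(\operatorname{dist}_2(f,o)+\operatorname{dist}_2(g,o)\big),$$
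*with $C$ depending only on $d,m,q$.*

*Proof.* The flows are limits of iterates, so it suffices to treat $u_j=(T_\lambda)^jf$ and $p^{(j)}=(T_{\lambda,h})^jg$. Summing (2.8) over the steps gives
$$\operatorname{dist}_2(u_n,o)^2+\lambda\sum_{j=1}^nJ(u_j)\le\operatorname{dist}_2(f,o)^2,$$
and likewise for $p^{(j)}$, $J_h$ and $g$. If $\eta>\frac12$, then $R^{-m/2}$ is bounded below, and (b) follows from these bounds and the triangle inequality.

If $\eta\le\frac12$, we apply Theorem 3.8 at each step and obtain
$$\mathcal D(u,p)^2\le\mathcal D(f,g)^2+C\eta\big(\operatorname{dist}_2(f,o)^2+\operatorname{dist}_2(g,o)^2\big).$$
By (3.4) and (2.7),
$$\mathcal D(f,g)\le\operatorname{dist}_2(f,g)+C\omega(f,Rh),\qquad\operatorname{dist}_2(u,p)\le\mathcal D(u,p)+C\omega(f,Rh).$$
These three inequalities give (a) and (b). □

Let $f_h\in V_h$ be the image whose value on each pixel is the barycenter of $f$ over that pixel.

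**Corollary 3.10.** *Suppose that $\omega(f,\delta)\le \ell\,\delta^\alpha$ for all $\delta>0$, where $0<\alpha\le1$, and take $g=f_h$ in Theorem 3.9. The spectral scheme satisfies*
$$\operatorname{dist}_2(u,p)\le C\ell\,h^\alpha,$$
*and the spline scheme of order $m$ satisfies*
$$\operatorname{dist}_2(u,p)\le C\big(\ell+\operatorname{dist}_2(f,o)\big)\,h^{\alpha m/(m+2\alpha)}.$$
*If $f$ is bounded and $TV(f)<\infty$, the hypothesis holds with $\alpha=\frac12$.*

*Proof.* Use (2.2) on each pixel. The choice $z=o$ gives $\operatorname{dist}_2(f_h,o)\le\operatorname{dist}_2(f,o)$. Choosing $z=f(y)$ and averaging over $y$ in the pixel gives $\operatorname{dist}_2(f,f_h)^2\le2^d\omega(f,\sqrt d\,h)^2$. Now apply Theorem 3.9, with $R=h^{-2\alpha/(m+2\alpha)}$ in (b). The last claim follows from (2.6). □

**Remark 3.11.** A problem on a cube made of pixels, with natural boundary conditions, reduces to the periodic case by even reflection. The solution for the reflected data is symmetric by uniqueness, and its restriction solves the problem on the cube. Our estimates therefore hold on cubes when the scheme is applied to the reflected data. For $d=1$ this gives exactly the problem computed in [14], up to a rescaling of $\lambda$.

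## 4. Total Variation Denoising

From now on $\varphi$ is the Euclidean norm, so $T_\lambda f$ is the minimizer of (1.1).

### 4.1. Data without regularity.

A noisy image has no useful modulus of continuity. The regularity of the two solutions can be used in its place. The following theorem applies in particular to arbitrary pixel images $f\in V_h$.

**Theorem 4.1.** *Let $f:\Omega\to M$ be measurable with values in a closed ball of radius $r$. Then the spectral scheme satisfies*
$$\operatorname{dist}_2(T_\lambda f,T_{\lambda,h}f)\le Cr\Big(\frac{rh}\lambda\Big)^{1/2}.$$
*The spline scheme of order $m$ satisfies the same bound with exponent $m/(2m+2)$ in place of $1/2$.*

*Proof.* Let $u=T_\lambda f$ and $p=T_{\lambda,h}f$. Projection onto the ball increases neither functional, so $u$ and $p$ take values in the ball. By (2.8), both $\lambda TV(u)$ and $\lambda J_h(p)$ are at most $r^2$. By (3.2) and the Cauchy–Schwarz inequality,
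$$\int_\Omega\operatorname{dist}(p(x+y),p(x))\,dx\le\sum_{i=1}^d|y_i|\,h^{d-1}\sum_{k\in\Gamma}\operatorname{dist}(p_k,p_{k+e_i})\le|y|\,J_h(p).$$

Assume $\eta\le\frac12$. The last bound, (2.6) and (3.3) give
$$E:=\mathbb E\operatorname{dist}(u(Y),u(X))+\mathbb E\operatorname{dist}(p(Y),p(X))\le CRh\,r^2/\lambda.$$
All distances involved are at most $2r$. Therefore
$$\mathcal D(f,p)^2-\operatorname{dist}_2(p,f)^2=\mathbb E\big[\operatorname{dist}(f(Y),p(X))^2-\operatorname{dist}(f(Y),p(Y))^2\big]\le4rE.$$
In the same way, $\mathcal D(u,f)^2-\operatorname{dist}_2(u,f)^2\le4rE$ and $\mathcal D(u,u)^2\le2rE$. Now (3.6) with $g=f$, together with (3.4), yields
$$\operatorname{dist}_2(u,p)^2\le Cr^2\Big(\frac{Rrh}\lambda+\eta\Big).$$
This proves the claim for the spectral scheme. For the spline scheme take $R=(\lambda/(rh))^{1/(m+1)}$. If this choice gives $R<1$ or $\eta>\frac12$, the claim follows from $\operatorname{dist}_2(u,p)\le2r$. □

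### 4.2. Optimality of the order.

The exponent $1/2$ cannot be improved by a different discrete functional. Nor can it be improved by any reconstruction from the pixel barycenters.

**Theorem 4.2.** *Suppose that $M$ contains a geodesic segment of length one. Let $0<\lambda\le\frac1{16}$ and $h\le\frac18$. There are maps $f,\tilde f$ into this segment, each of total variation $2$, such that $f_h=\tilde f_h$ and*
$$\operatorname{dist}_2(T_\lambda f,T_\lambda\tilde f)=\tfrac14h^{1/2},\qquad\inf_{p\in V_h}\operatorname{dist}_2(T_\lambda f,p)\ge\tfrac14h^{1/2}.$$
*In particular, every method that uses only the pixel barycenters has error at least $h^{1/2}/8$ for one of these data.*

*Proof.* Identify the segment with $[0,1]$. By projection onto it, minimizers and barycenters are those of the scalar problem. Our functions depend only on $y_1\in[0,1)$.

Choose a pixel interval $I\subset[\frac14,\frac12)$. Let $f=0$ on $[0,\frac14)$, $f=1$ on $[\frac12,\frac34)$ and $f=\frac12$ on $[\frac34,1)$. On $[\frac14,\frac12)$, let $f$ be $\frac14$ before the midpoint of $I$ and $\frac34$ after it. Let $\tilde f=\frac12$ on $I$ and $\tilde f=f$ elsewhere. Then $f_h=\tilde f_h$.

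Define $u=4\lambda$ on $[0,\frac14)$, $u=1-4\lambda$ on $[\frac12,\frac34)$, and $u=f$ elsewhere. Let $z$ be the periodic piecewise linear function with values $-1,1,1,-1$ at $0,\frac14,\frac12,\frac34$. Then $2(u-f)=\lambda z'$. Integration by parts gives $TV(v)\ge-\int z'v$ for every scalar $v$, and both sides equal $2-16\lambda$ for $v=u$. Hence
$$\|v-f\|_2^2+\lambda TV(v)\ge\|u-f\|_2^2+\lambda\!\int\! z'(v-u)-\lambda\!\int\! z'v=\|u-f\|_2^2+\lambda TV(u),$$
so $u=T_\lambda f$. The same construction gives $T_\lambda\tilde f$.

The two solutions differ by $\pm\frac14$ on $I$ and agree elsewhere. On each pixel over $I$, the solution $u$ takes two values at distance $\frac12$, each on half of the pixel. Both assertions follow. □

The order $h^\alpha$ in Corollary 3.10 is also optimal among estimates that are uniform in $\lambda$. The data $\frac12\pm\frac12h^\alpha\sin(2\pi y_1/h)$ have equal pixel barycenters and satisfy $\omega(f,\delta)\le\pi\delta^\alpha$, while $T_\lambda f\to f$ as $\lambda\downarrow0$.

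### 4.3. Geodesic finite elements.

Finally, we show that the discretization of [14] loses its convexity when $d\ge2$. Let $M$ be a Hadamard manifold, and consider a finite simplicial mesh of a polyhedral domain in $\mathbb R^d$, with vertex set $\mathcal V$. On a simplex with barycentric coordinates $\psi_0,\dots,\psi_d$, the first order geodesic finite element function [20] with nodal values $p\in M^{\mathcal V}$ is
$$\mathcal Ip(x)=\operatorname{bar}\Big(\sum_{i=0}^d\psi_i(x)\,\delta_{p_i}\Big).$$
Put $c_{ij}=-\langle\nabla\psi_i,\nabla\psi_j\rangle$ for $i\ne j$. The mesh is *non-obtuse* if $c_{ij}\ge0$ on all simplices. The Kuhn triangulation of a pixel grid is an example.

**Theorem 4.3.** *Let $d=2$, or let $d\ge3$ and the mesh be non-obtuse. Then $p\mapsto\int|\nabla\mathcal Ip|$ is convex on $M^{\mathcal V}$ if and only if $M$ is flat. If the curvature does not vanish at $o$, convexity fails already for nodal values in an arbitrarily small ball around $o$.*

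*Proof.* If $M$ is flat, then it is a Euclidean space and $\mathcal I$ is linear, so convexity is clear.

Otherwise choose a plane in $T_oM$ with sectional curvature $-\gamma<0$. Take unit vectors $\xi_1,\xi_2,\xi_3$ in it with sum zero, and put $q_a(s)=\exp_o(s\xi_a)$. Color the vertices with the colors $1,2,3$, and give each vertex of color $a$ the value $q_a(s)$. This defines a geodesic $p(s)$ in $M^{\mathcal V}$. We shall find a coloring for which

$$\Phi(s):=\int|\nabla\mathcal Ip(s)|=\Phi_1s+\Phi_3s^3+O(s^4)\quad(s\downarrow0),\qquad\Phi_3<0. \tag{4.1}$$

Since $\Phi(0)=0$, convexity would make $\Phi(s)/s$ nondecreasing, which (4.1) excludes.

*Step 1: expansion on one simplex.* Fix a simplex $T$. Let $\Lambda_a$ be the sum of the $\psi_i$ over its vertices of color $a$. Write $b=\mathcal Ip(s)(x)$ and $v_a=\exp_b^{-1}q_a$. Differentiating $\sum_a\Lambda_av_a=0$ in $x$ gives
$$\partial_jb=\sum_a(\partial_j\Lambda_a)\,\mathcal H^{-1}v_a,\qquad\mathcal H=\sum_a\Lambda_a\operatorname{Hess}\tfrac12\operatorname{dist}(\cdot,q_a)^2(b).$$
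Since $\sum_a\nabla\Lambda_a=0$, it follows that

$$|\nabla b|^2=-\sum_{a<a'}\langle\nabla\Lambda_a,\nabla\Lambda_{a'}\rangle\,|\mathcal H^{-1}(v_a-v_{a'})|^2. \tag{4.2}$$

Let $\mathcal R(v,v')$ denote the sectional curvature of the plane of $v,v'$ times $|v\wedge v'|^2$. We use the standard Taylor expansions
$$\operatorname{dist}(\exp_bv,\exp_bv')^2=|v-v'|^2-\tfrac13\mathcal R(v,v')+O((|v|+|v'|)^5),$$
$$\operatorname{Hess}\tfrac12\operatorname{dist}(\cdot,\exp_bv)^2(b)[v',v']=|v'|^2-\tfrac13\mathcal R(v,v')+O(|v|^3|v'|^2).$$
They give
$$|\mathcal H^{-1}(v_1-v_2)|^2=\operatorname{dist}(q_1,q_2)^2+\tfrac13\mathcal R(v_1,v_2)+\tfrac23\sum_a\Lambda_a\mathcal R(v_a,v_1-v_2)+O(s^5).$$
The first expansion, applied at $o$, also gives $\operatorname{dist}(q_1,q_2)^2=3s^2+\frac\gamma4s^4+O(s^5)$.

Up to $O(s^5)$, the curvature terms may be evaluated at $o$, with $v_a$ replaced by $s(\xi_a-\sum_{a'}\Lambda_{a'}\xi_{a'})$. With $\Delta=\frac{3\sqrt3}2s^2$, these planar vectors satisfy
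$$|v_1\wedge v_2|=\Lambda_3\Delta,\qquad|v_3\wedge(v_1-v_2)|=(1-\Lambda_3)\Delta.$$
Hence $\sum_a\Lambda_a|v_a\wedge(v_1-v_2)|^2=\Lambda_3(1-\Lambda_3)\Delta^2$. Uniformly on $T$, we obtain

$$|\mathcal H^{-1}(v_1-v_2)|^2=3s^2\Big(1+\frac{\gamma s^2}{12}\big(1-9\Lambda_3(2-\Lambda_3)\big)\Big)+O(s^5), \tag{4.3}$$

and similarly for the other pairs of colors.

Call an edge of $T$ mixed if its ends have different colors. For a mixed edge $ij$, let $m_{ij}$ be the mean of $\Lambda_a(2-\Lambda_a)$ over $T$, where $a$ is the third color. Put
$$c=\sum_{i<j}c_{ij}=\tfrac12\sum_i|\nabla\psi_i|^2>0,\qquad P=\sum_{\text{mixed}}c_{ij}=\tfrac12\sum_a|\nabla\Lambda_a|^2,\qquad Q=\sum_{\text{mixed}}c_{ij}m_{ij}.$$
If $P=0$, then $T$ has a single color and contributes nothing to $\Phi$. In that case we read $Q/\sqrt P$ as zero. By (4.2) and (4.3),

$$\frac1{|T|}\int_T|\nabla b|=\sqrt{3P}\,s+\frac{\sqrt3\,\gamma}{24}\Big(\sqrt P-\frac{9Q}{\sqrt P}\Big)s^3+O(s^4). \tag{4.4}$$

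*Step 2: a random coloring.* Color the vertices independently and uniformly. Each edge is mixed with probability $\frac23$, so $\mathbb E\sqrt P\le\sqrt{2c/3}$.

Given that $ij$ is mixed, let $n$ be the number of vertices of $T$ with the third color. Then $0\le n\le d-1$, and $n$ has mean $(d-1)/3$. The second moments of barycentric coordinates give
$$m_{ij}=1-\frac{(d+1-n)(d+2-n)}{(d+1)(d+2)}.$$
This is a concave function of $n$ which vanishes at $0$ and is at least $\frac12$ at $d-1$. Thus $m_{ij}\ge n/(2d-2)$. The conditional mean of $m_{ij}$ is therefore at least $\frac16$, and it is the same for all edges. It follows that $\mathbb EQ\ge c/9$.

On a non-obtuse simplex we have $Q\ge0$ and $P\le c$. On an arbitrary triangle, $Q\neq0$ only if all three colors occur, and then $P=c$. In both cases $\mathbb E[Q/\sqrt P]\ge\mathbb EQ/\sqrt c$, and so
$$\mathbb E\Big[\sqrt P-\frac{9Q}{\sqrt P}\Big]\le\Big(\sqrt{\tfrac23}-1\Big)\sqrt c<0.$$
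Multiplying (4.4) by $|T|$ and summing over the mesh gives $\mathbb E\Phi_3<0$. Some coloring therefore satisfies (4.1). □

Under the hypotheses of Theorem 4.3, the convexity inequality is violated strictly when $M$ is not flat. For any given data, the finite element version of (1.1) is then nonconvex for all sufficiently large $\lambda$. This applies in particular to the positive definite $2\times2$ matrices considered in [14].
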